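# The Gradient Complexity of Discrete Attacks on Monotone DR-Submodular Classifiers, with Applications to Parallel Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy attacks on text classifiers can carry approximation guarantees, but they evaluate the model on every candidate substitution. Gradient attacks score all candidates in one backward pass, but the scores can be misleading. We determine how far the two advantages can be combined when the classifier's gain is monotone and DR-submodular in continuously interpolated substitutions.

Under any matroid constraint with covering number $\chi$, we obtain an expected $(1-1/e-\varepsilon)$-approximation from $O_\varepsilon(\chi\log 2\kappa)$ forward–backward passes. Here $\kappa$ bounds the factor by which the initial gradient overestimates the optimum. For $n$ words, $k$ candidates per word and budget $m$, we have $\chi=\lceil nk/m\rceil$, which stays bounded when $k$ and $m/n$ are fixed. Conversely, on every matroid with $\chi$ large enough, a constant-factor algorithm that sees the model only through passes needs $\Omega(\chi)$ of them. If it evaluates gradients only at actual texts, it needs $\Omega(m/\log m)$.

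The method also maximizes any monotone submodular set function over a matroid, with the same expected ratio, in $O(\varepsilon^{-2}\log(\chi/\varepsilon))$ adaptive rounds of value queries. This removes a logarithmic factor from the best round bounds known to us.

## 1 Introduction

A word-substitution attack replaces a few words of a document in order to raise a classifier's score for a target label. Greedy methods [4] try the replacements one at a time, so their cost grows with the document. Gradient methods [2, 3] linearize the model. They are fast, but exchanging one word for another is not a small perturbation.

Lei et al. [1] related this problem to submodular maximization and identified diminishing returns in simple convolutional and recurrent networks. They also proposed a gradient-guided greedy method, meant to match the quality of greedy search at close to the cost of a gradient. It performed well in their experiments, but their $1-1/e$ guarantee does not cover it. This leaves a basic question:

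> How many gradient evaluations does it take to obtain the greedy guarantee?

We answer it for classifiers whose gain is monotone and DR-submodular in the interpolation variables. The class contains the recurrent network of [1], its extension to any number of hidden units under sign conditions, and monotone deep submodular functions [15] with finite slopes. Our contributions are the following.

**An algorithm.** For any matroid with covering number $\chi$, $O_\varepsilon(\chi\log 2\kappa)$ passes give an expected ratio of $1-1/e-\varepsilon$ (Theorem 2). The size of the ground set does not otherwise enter. With 15 candidates per word and a 20% budget, as in [1], $\chi$ is about 75 for long documents of any length.

**A matching lower bound.** The linear dependence on $\chi$ is necessary for each individual matroid whose covering number exceeds a constant. For text attacks with a large enough budget, the dependence on $\kappa$ is also optimal up to a factor $\log\log\kappa$ (Theorem 1).

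**The need to interpolate.** The methods of [1, 2, 5] take gradients at actual texts. In the worst case, any constant-factor method of that kind needs $\Omega(m/\log m)$ passes, even when $\chi$ and $\kappa$ are suitable constants. On those instances our algorithm needs $O(1)$.

**Parallel submodular maximization.** With function values in place of gradients, the algorithm applies to every monotone submodular function under a matroid constraint. It uses $O(\varepsilon^{-2}\log(\chi/\varepsilon))$ rounds, each with a linear number of value queries (Theorem 3).

## 2 Related Work

In this section $N$ is the size of the ground set and $r$ is the rank of the constraint.

The ratio $1-1/e$ is achievable under a cardinality constraint [6] and under a matroid constraint [7], and improving it is NP-hard [8]. A linear number of value queries suffices for cardinality [9], and Terao [10] recently obtained a nearly linear number for matroids. Li et al. [11] proved value-query lower bounds of $\Omega(N/r)$ and, when $r$ is a small constant fraction of $N$, of $\Omega(N/\log N)$. Our lower bounds adapt such hiding and counting arguments to an oracle that also returns $N$ derivatives.

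Gradient methods for continuous DR-submodular functions [12, 13, 22] return fractional points. These can be rounded without loss for the multilinear extension, but a network generally computes a different extension. For example, $\sum_a\min\{x_a,\alpha\}$ rewards spreading the budget thinly, and rounding can then lose a factor $1/\alpha$. The closest earlier algorithm is that of Bai, Noble and Bilmes [14], who run gradient ascent on a deep submodular function and then round. Their guarantee depends on the network's weights and on the matroid.

In the adaptive model, a constant ratio with polynomially many queries requires $\Omega(\log N/\log\log N)$ rounds [16]. For matroids and fixed $\varepsilon$, the best upper bounds we know are $O(\log N\log r)$ and $O(\log^2N)$ rounds of value queries [17, 18, 19].

We borrow several ideas:

- Our measurements are integrated gradients [20]. Interior derivatives were used to estimate discrete differences in [27].
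- The exponential weighting of contexts comes from non-oblivious local search [21, 22].
- Regret proportional to the comparator's scale is the subject of multi-scale online learning [23].
- Importance weighting with a non-entropic potential, which saves a logarithm, is familiar from combinatorial semi-bandits [24].

## 3 Preliminary

**Edits.** A document has $n$ words, each with $k$ candidate replacements. An *edit* is a pair $a=(i,l)$ of a position and a candidate, and $E$ is the set of edits. An attack uses at most one edit per position and at most $m\le n$ edits in total. These sets are the independent sets of the *attack matroid*.

**Covering number.** More generally, let $\mathcal M$ be a loopless matroid on $E$, with rank function $\operatorname{rk}$ and independent-set polytope $P$. Its covering number $\chi$ is the least number of independent sets that cover $E$. Edmonds [25] showed that
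$$\chi=\max_{\emptyset\ne X\subseteq E}\big\lceil |X|/\operatorname{rk}(X)\big\rceil .$$
In particular $\chi^{-1}\mathbf 1\in P$. For the attack matroid, $\chi=\lceil nk/m\rceil$.

**Interpolated inputs.** Let $v_i$ embed word $i$, and let $v_i^{(l)}$ embed its $l$-th candidate. For $x\in[0,1]^E$, feed the classifier the vectors
$$v_i(x)=v_i+\sum_l x_{(i,l)}\big(v_i^{(l)}-v_i\big).$$
Let $F(x)$ be the resulting target score minus the original score. The gain of an attack $S$ is $f(S)=F(\mathbf 1_S)$. We write $f(a\mid S)=f(S+a)-f(S)$.

**Definition 1.** A continuous $F:[0,1]^E\to\mathbb R$ is *monotone DR-submodular* if it is non-decreasing and
$$F(x+t\mathbf 1_a)-F(x)\ \ge\ F(y+t\mathbf 1_a)-F(y)$$
whenever $x\le y$, $t\ge0$ and $y+t\mathbf 1_a\in[0,1]^E$.

Such an $F$ is concave in each coordinate, and $f$ is monotone and submodular. We let $\partial_aF$ be the right derivative, or the left derivative when $x_a=1$. Throughout, $F(0)=0$ and $\nabla F(0)$ is finite.

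### 3.1 Problem Setup

A *pass* at $x\in[0,1]^E$ returns $F(x)$ and $\nabla F(x)$. The point $x$ need not be feasible. For a network, a pass is one forward and one backward evaluation.

**Problem 1.** Given $\mathcal M$, and access to a monotone DR-submodular $F$ through passes, find an independent set whose value approximates $\mathrm{OPT}=\max\{f(S):S\text{ independent}\}$.

An algorithm has *ratio* $\beta$ if its output satisfies $\mathbb Ef(S)\ge\beta\,\mathrm{OPT}$ on every instance. It is a *vertex algorithm* if all its passes are at points of $\{0,1\}^E$.

The algorithm is also given a number $\kappa\ge1$ such that
$$\langle\nabla F(0),\mathbf 1_S\rangle\le\kappa\,\mathrm{OPT}\qquad\text{for every independent }S. \tag{1}$$

**Remark 1.** Two passes supply a valid $\kappa$. Let $S_0$ maximize the left side of (1), so that $S_0$ is the ordinary gradient attack. Divide its predicted gain $\langle\nabla F(0),\mathbf 1_{S_0}\rangle$ by its actual gain $f(S_0)$. The latter is positive unless $F\equiv0$.

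## 4 Theoretical Analysis

All proofs are in the appendix.

### 4.1 Limits of Gradient Information

**Theorem 1.** Let $\beta\in(0,1]$, and let $\mathcal M$ be any loopless matroid with $\chi\ge40/\beta$. Let $X\neq\emptyset$ satisfy $|X|\ge\chi\operatorname{rk}(X)/2$, and put $r=\operatorname{rk}(X)$. Consider a randomized algorithm for Problem 1 on $\mathcal M$ that makes at most $q$ passes.

**(a)** If it has ratio $\beta$ for $\kappa=80/\beta$, then $q\ge\beta^2\chi/800$.

**(b)** If it has ratio $\beta$ for $\kappa=2(40J/\beta)^J$, where $J$ is a positive integer, then
$$q\ge\min\left\{\frac{\beta^2\chi J}{1600},\ \frac{\beta r}{20\ln(2r+1)}\right\}.$$

**(c)** If it is a vertex algorithm with ratio $\beta$ for $\kappa=80/\beta$, then
$$q\ge\frac{\beta r}{10\ln(2r+1)}.$$

A suitable $X$ always exists by Edmonds' formula. For the attack matroid we may take $X=E$ and $r=m$.

The hard instances are two-layer concave networks. Useful and useless edits have equal slopes at both endpoints, and their slopes differ only on a hidden interval. A query that moves too many coordinates into those intervals saturates the output.

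### 4.2 An Attack That Matches the Lower Bound

**Theorem 2.** Let $\varepsilon\in(0,1/20]$. For every loopless matroid, there is a randomized algorithm for Problem 1 with ratio $1-1/e-9\varepsilon$ that makes
$$O\!\left(\frac{\chi}{\varepsilon^{5}}\,\log\frac1\varepsilon\,\log\frac\kappa\varepsilon\right)$$
passes. It uses $\mathrm{poly}(|E|,1/\varepsilon,\log\kappa)$ arithmetic operations and independence tests.

For fixed $\varepsilon$ and a fixed, sufficiently large $\kappa$, the number of passes needed is therefore $\Theta(\chi)$ as $\chi$ grows. Taking $J=\Theta(\log\kappa/\log\log\kappa)$ in Theorem 1(b) shows that the joint dependence on $\chi$ and $\kappa$ is optimal up to $O(\log\log\kappa)$, provided $r/\log r\ge\chi\log\kappa$.

The difficulty is that so few passes cannot estimate the expected marginal gains. An edit may be worth $\mathrm{OPT}$ in rare contexts and nothing in the others. We avoid estimating them. Order an optimal set $O$, and put
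$$w_o=f(o\mid O_{<o}),\qquad\text{so that}\qquad\sum_{o\in O}w_o=\mathrm{OPT}. \tag{2}$$
For every set $R$, submodularity gives
$$\sum_{o\in O}\min\{f(o\mid R),\,w_o\}\ \ge\ \mathrm{OPT}-f(R).$$
It is therefore enough to compete with rewards *capped* at the unknown numbers $w_o$. We construct a greedy learning rule whose regret is proportional to the sum of the caps, which is $\mathrm{OPT}$ however large $O$ is.

### 4.3 Recurrent Networks

Consider the network
$$h_i=\phi\big(Wh_{i-1}+Mv_i(x)+b\big),$$
with fixed $h_0$, any number of hidden units, and score $u^\top h_n$.

**Proposition 1.** Suppose that $\phi:\mathbb R\to\mathbb R$ is non-decreasing and concave, that $W$ and $u$ are entrywise non-negative, and that $M(v_i^{(l)}-v_i)\ge0$ for every edit. Then $F$ is monotone DR-submodular and $\nabla F(0)$ is finite.

With one hidden unit, as in [1], the condition on edits costs nothing, because an edit that violates it never helps.

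**Corollary 1.** Fix $\varepsilon>0$. For the networks of Proposition 1, $O\big((nk/m)\log2\kappa\big)$ passes find at most $m$ substitutions whose expected gain is at least $1-1/e-\varepsilon$ times the best possible.

The guarantee covers the choice of both the positions and the replacement words.

### 4.4 Parallel Submodular Maximization

The next result needs no continuous relaxation.

**Theorem 3.** Let $f$ be any monotone submodular function with $f(\emptyset)=0$, let $\mathcal M$ be a loopless matroid, and let $\varepsilon\in(0,1/20]$. A randomized polynomial-time algorithm achieves ratio $1-1/e-9\varepsilon$ in
$$O\big(\varepsilon^{-2}\log(\chi/\varepsilon)\big)$$
adaptive rounds, each consisting of $|E|+1$ value queries.

Rounds count queries to $f$ only, and access to the matroid is unrestricted. Since $\chi\le|E|$, the worst-case bound for fixed $\varepsilon$ is within $O(\log\log|E|)$ of the lower bound in [16]. It is constant for matroids of bounded covering number.

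## 5 Greedy Search Guided by Integrated Gradients

Both algorithms use
$$\sigma=\varepsilon/\chi,\qquad H=\big\lceil 2/(\varepsilon^2\sigma)\big\rceil,$$
and a non-decreasing *measurement rate* $\rho:[0,1]\to(0,1]$. We take $\rho(v)=\varepsilon(\sigma+v)$ for Theorem 2 and $\rho\equiv1$ for Theorem 3. Define
$$\theta_1=0,\qquad \theta_{i+1}=\theta_i+\frac1{\varepsilon\, i\,\rho(\lfloor i/2\rfloor/H)}\quad(1\le i<H). \tag{3}$$

### 5.1 Greedy Selection at All Scales

Each edit $a$ has an *account* $(a,j)$ for every integer $j$, representing the guess that its cap is about $2^j$. The account has a balance $s(a,j)$, initially zero, and owns $H$ *tickets* $(a,j,i)$ with $1\le i\le H$. The weight of a ticket is
$$s(a,j)-2^j\theta_i .$$
Only finitely many balances will ever be positive, so only finitely many tickets have positive weight.

Call a set of tickets independent if it splits into $H$ groups such that the edits within each group are distinct and independent in $\mathcal M$. By the matroid union theorem, this defines a matroid whose independence can be tested in polynomial time [25].

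**Algorithm 1: Selection and update.**

*Select.*
1. Scan the tickets of positive weight in decreasing order, breaking ties in a fixed way.
2. Keep a ticket if the kept set remains independent.
3. Return $\pi$, where $\pi(a)$ is the number of kept tickets of $a$ divided by $H$.

*Update*, given measurements $g\in\mathbb R_{\ge0}^E$ and rates $p(a)=\rho(\pi(a))$.
1. For each $a$ with $g(a)>0$, and each $j$ with $g(a)/H\le2^j\le g(a)/\varepsilon$, add $\min\{g(a),2^j\}/p(a)$ to $s(a,j)$.

The vector $\pi$ is an average of $H$ independent sets, so $\pi\in P$.

### 5.2 The Attack

Let $G(y)=\mathbb Ef(R)$ be the multilinear extension, where $R$ contains each $a$ independently with probability $y_a$. Randomized pipage rounding [7] turns any $y\in P$ into an independent set $S$ with $\mathbb Ef(S)\ge G(y)$. It runs in polynomial time and does not evaluate $f$.

**Algorithm 2: Main loop.**

1. Set all balances to zero, and set $T=\lceil2\theta_H/\varepsilon\rceil$.
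2. For $t=1,\dots,T$:
   - Obtain $\pi_t$ from *Select*, and set $p_t(a)=\rho(\pi_t(a))$.
   - Define $y_t(z)=\sigma\mathbf 1+(1-3\varepsilon)z\,\pi_t$.
   - Draw $z_t\in[0,1]$ with density $e^z/(e-1)$.
   - Take a measurement $g_t$ at $y=y_t(z_t)$ with rates $p=p_t$, and call *Update*.
3. Choose $t$ uniformly from $\{1,\dots,T\}$, and round $y_t(1)\in P$.

**Measurement by gradients (Theorem 2).** Independently for each $a$, place $a$ in $R$ with probability $y_a$, in $B$ with probability $p(a)$, and in neither otherwise. This is possible because $y_a+p(a)\le1-\varepsilon+\varepsilon^2$. Put
$$\tau_l=(1-\varepsilon)^l,\qquad \Lambda=\lceil\varepsilon^{-1}\ln(\kappa/\varepsilon)\rceil .$$
Using $\Lambda$ passes, compute
$$g(a)=\sum_{l=1}^{\Lambda}\varepsilon\tau_l\,\partial_aF(\mathbf 1_R+\tau_l\mathbf 1_B)\qquad(a\in B). \tag{4}$$
Set $g(a)=0$ outside $B$.

**Measurement by values (Theorem 3).** Draw $R$ with independent marginals $y$, and set $g(a)=f(R+a)-f(R-a)$ for all $a$. This takes one round of $|E|+1$ queries.

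## 6 Conclusion

For monotone DR-submodular models, the covering number of the constraint determines how many gradient evaluations a near-$(1-1/e)$ attack needs, up to the dependence on $\varepsilon$ and $\kappa$. With a fixed number of candidates per word, a fixed fraction of editable words and bounded $\kappa$, this number does not grow with the document. In general, that saving requires gradients at interpolated inputs.

These are worst-case theoretical results. The constants are not tuned for practice, and trained classifiers with mixed-sign weights need not satisfy Definition 1. The lower bounds do not apply to attacks that inspect the weights directly. The optimal dependence on $\varepsilon$ remains open.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

**The instances.** Put $\alpha=\beta/40$ and $b_j=\frac12(\alpha/J)^j$ for $0\le j\le J$. In parts (a) and (c), take $J=1$.

Declare each pair $(a,j)\in X\times[J]$ *good* independently with probability $1/(\chi J)$. Set $u_{aj}=1$ for good pairs and $u_{aj}=\alpha/J$ for the others. Define
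$$\phi_a(t)=\alpha\min\Big\{\frac t{b_J},1\Big\}+\sum_{j=1}^J\min\Big\{\frac{\alpha t}{Jb_j},\,u_{aj}\Big\},\qquad F(x)=\min\Big\{r,\ \sum_{a\in X}\phi_a(x_a)\Big\}.$$
The function $F$ is monotone DR-submodular by the composition rule in A.3.

We have $\partial_aF(0)\le2\alpha/b_J$ on $X$, and the derivative is zero outside $X$. Since $\phi_a(1)\ge2\alpha$, we also have $\mathrm{OPT}\ge2\alpha r$. Hence (1) holds with $\kappa=1/b_J=2(40J/\beta)^J$.

**The optimum.** Let $Z$ be the set of elements that have a good pair. Each $a\in X$ lies in $Z$ independently, with a probability between $1-e^{-1/\chi}\ge3/(4\chi)$ and $1/\chi$.

We use the correlation-gap inequality for matroids [26]: a random set with independent marginals $x\in P$ has expected rank at least $(1-1/e)\sum_ax_a$. Since $\phi_a(1)\ge1$ on $Z$,
$$\mathbb E\,\mathrm{OPT}\ \ge\ \mathbb E\operatorname{rk}(Z)\ \ge\ (1-1/e)\frac{3|X|}{4\chi}\ \ge\ \frac r5. \tag{5}$$

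**What a pass reveals.** To *test* a pair is to learn whether it is good. Every $\phi_a$ is constant on $[1/2,1]$, so derivatives at $x_a=1$ vanish.

If at least $r/\alpha$ coordinates in $X$ satisfy $x_a\ge b_J$, the pass returns value $r$ and gradient zero on every instance. Suppose that fewer do.

For $t<b_j$, neither the $j$-th summand of $\phi_a(t)$ nor its right derivative depends on $u_{aj}$. For $t\ge b_{j-1}$, that summand is the constant $u_{aj}$. The answer to the pass is therefore determined by two things:

- tests of the pairs with $b_j\le x_a<b_{j-1}$, of which there are fewer than $r/\alpha$;
- a *hint*, namely the number of good pairs with $x_a\ge b_{j-1}$, truncated at $2r$.

The truncation loses nothing. Each counted pair contributes 1 to the sum, so $2r$ of them saturate $F$.

In part (a), we instead test $(a,1)$ for every $a\in X$ with $x_a\ge b_1$. This is still fewer than $r/\alpha$ tests, and no hint is needed. In part (c), no coordinate lies in $[b_1,b_0)$, so a pass needs a hint but no tests.

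**The algorithm's value.** Fix the algorithm's random choices. For each hint sequence $h\in\{0,\dots,2r\}^q$, simulate the algorithm using genuine tests and the hints $h$. If the simulation does not produce an independent set within $q$ passes, let its output be empty. Finally, test every pair of every element of $X$ in the output.

Let $Y_h$ be the number of distinct good pairs tested. The simulation makes at most $Q=qr/\alpha+rJ$ tests. Given the past, each new test succeeds with probability $1/(\chi J)$. Thus
$$\mathbb Ee^{Y_h}\le\Big(1+\frac{e-1}{\chi J}\Big)^{Q}\le e^{2Q/(\chi J)}.$$
Jensen's inequality gives
$$\mathbb E\max_hY_h\le\ln\sum_h\mathbb Ee^{Y_h}\le\frac{2Q}{\chi J}+q\ln(2r+1).$$

The real execution coincides with one of the simulations, so its output satisfies $f(S)\le2\alpha r+\max_hY_h$. Average over the algorithm's random choices and use (5):
$$\frac\beta5\le2\alpha+\frac2\chi+\frac{2q}{\alpha\chi J}+\frac{q\ln(2r+1)}r .$$
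Each of the first two terms on the right is at most $\beta/20$. Therefore
$$\frac\beta{10}\le\frac{80q}{\beta\chi J}+\frac{q\ln(2r+1)}r. \tag{6}$$
One of the two terms in (6) is at least $\beta/20$, which proves (b). In (a) there are no hints, so the second term is absent. In (c) the passes make no tests, so the first term is absent. ∎

### A.2 Proofs of Theorems 2 and 3

Lemmas 1 and 2 analyze Algorithm 1 on an arbitrary sequence of non-negative measurements. Lemmas 3 and 4 analyze the measurements that we use.

For an account $c$ and balances $s$, let $\ell_c(s)$ be the number of tickets of $c$ that *Select* keeps.

**Lemma 1 (Stability).** If one call of *Update* changes $s$ to $s'$, then every account $c$ satisfies
$$\ell_c(s')\le e^\varepsilon\big(\ell_c(s)+1\big).$$

*Proof.* The greedy scan keeps a ticket exactly when its weight is positive and it is not spanned by the tickets that precede it. Exchanging two tickets of one edit is an automorphism of the ticket matroid. Since $\theta$ is strictly increasing, the kept tickets of $c$ are those numbered $1,\dots,\ell_c(s)$.

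Write $c=(a,j)$, $\ell=\ell_c(s)$ and $\ell'=\ell_c(s')$. Suppose that $\ell'>e^\varepsilon(\ell+1)$. Since $\pi(a)\ge\ell/H$,
$$s'(c)-s(c)\le\frac{2^j}{\rho(\ell/H)}. \tag{7}$$

Let $\ell''\le\ell'$ be the least integer exceeding $e^\varepsilon(\ell+1)$. Every integer $i<\ell''$ is smaller than $2(\ell+1)$, so $\lfloor i/2\rfloor\le\ell$. By (3),
$$\theta_{\ell'}-\theta_{\ell+1}\ \ge\ \frac1{\varepsilon\rho(\ell/H)}\sum_{i=\ell+1}^{\ell''-1}\frac1i\ \ge\ \frac{\ln\big(\ell''/(\ell+1)\big)}{\varepsilon\rho(\ell/H)}\ >\ \frac1{\rho(\ell/H)}. \tag{8}$$

Let $\lambda$ be the old weight of ticket $\ell+1$ of $c$, and let $\lambda'$ be the new weight of ticket $\ell'$. By (7) and (8), $\lambda'<\lambda$. Also $\lambda'>0$, because ticket $\ell'$ is kept under $s'$.

So ticket $\ell+1$ had positive weight and was rejected under $s$. It is spanned by the set $D$ of its predecessors in the old scan. Neither ticket $\ell+1$ nor ticket $\ell'$ lies in $D$, so by symmetry $D$ also spans ticket $\ell'$.

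Weights never decrease. Hence every ticket of $D$ has new weight at least $\lambda>\lambda'$, and precedes ticket $\ell'$ in the new scan. Ticket $\ell'$ is therefore rejected under $s'$, a contradiction. ∎

Write $\hat g_t(a)=g_t(a)/p_t(a)$. For an independent set $O$ and caps $w\in\mathbb R_{\ge0}^O$, define
$$C_t=\sum_{o\in O}\frac{\big(\min\{g_t(o),w_o\}-2\varepsilon w_o\big)^+}{p_t(o)} .$$

**Lemma 2 (Regret against capped rewards).** For every such $O$ and $w$,
$$\sum_{t=1}^TC_t\ \le\ e^\varepsilon\sum_{t=1}^T\langle\hat g_t,\pi_t\rangle+\frac2{\varepsilon H}\sum_{t=1}^T\|\hat g_t\|_1+2\theta_H\sum_{o\in O}w_o .$$

*Proof.* Let $s_t$ be the balances before round $t$, and let $\Delta_t=s_{t+1}-s_t$. Clearly $\Delta_t(a,j)\le\hat g_t(a)$.

The accounts with $2^j\le g_t(a)$ receive at most $2\hat g_t(a)$ in total. At most $1+\log_2(1/\varepsilon)$ other accounts of $a$ receive anything. Hence
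$$\sum_j\Delta_t(a,j)\le\big(3+\log_2(1/\varepsilon)\big)\hat g_t(a)\le\hat g_t(a)/\varepsilon. \tag{9}$$

Let $\Phi(s)$ be the maximum weight of an independent set of tickets, divided by $H$. The greedy scan attains this maximum, and $\Phi(s_1)=0$. Evaluate the set chosen under $s_{t+1}$ with the weights given by $s_t$, and then apply Lemma 1 and (9):
$$
\begin{aligned}
\Phi(s_{t+1})-\Phi(s_t)&\le\frac1H\sum_c\Delta_t(c)\,\ell_c(s_{t+1})\\
&\le\frac{e^\varepsilon}H\sum_c\Delta_t(c)\big(\ell_c(s_t)+1\big)\\
&\le e^\varepsilon\langle\hat g_t,\pi_t\rangle+\frac{e^\varepsilon}{\varepsilon H}\|\hat g_t\|_1 .
\end{aligned}\tag{10}
$$

We now bound $\Phi(s_{T+1})$ from below. Elements with $w_o=0$ contribute nothing to $C_t$, so discard them. For each remaining $o$, choose $j_o$ with $w_o\le2^{j_o}<2w_o$. The tickets of the accounts $(o,j_o)$ together form an independent set, as we see by grouping them by ticket number. Thus
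$$\Phi(s_{T+1})\ge\sum_t\sum_{o}\Delta_t(o,j_o)-2\theta_H\sum_ow_o. \tag{11}$$

Finally, we claim that
$$\frac{\big(\min\{g_t(o),w_o\}-2\varepsilon w_o\big)^+}{p_t(o)}\le\Delta_t(o,j_o)+\frac{\hat g_t(o)}H. \tag{12}$$
There are three cases.

- If the account is credited, then $\Delta_t(o,j_o)\ge\min\{g_t(o),w_o\}/p_t(o)$.
- If $2^{j_o}>g_t(o)/\varepsilon$, then $g_t(o)<2\varepsilon w_o$ and the left side is zero.
- If $2^{j_o}<g_t(o)/H$, then the left side is at most $w_o/p_t(o)\le\hat g_t(o)/H$.

Sum (12) over $o$ and $t$, apply (11) and (10), and use $e^\varepsilon/\varepsilon+1\le2/\varepsilon$. ∎

**Lemma 3 (Integrated gradients).** Let $U=R\cup B$ and $\xi_a=(\varepsilon/\kappa)\,\partial_aF(0)$. For every $a\in B$, the measurement (4) satisfies
$$(1-\varepsilon)f(a\mid U-a)-\xi_a\ \le\ g(a)\ \le\ f(a\mid R).$$

*Proof.* By Definition 1, the right derivative $\partial_aF$ is non-negative and non-increasing in every coordinate.

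For $t\in[\tau_{l+1},\tau_l]$, we have $\mathbf 1_R+t\mathbf 1_a\le\mathbf 1_R+\tau_l\mathbf 1_B$. This interval has length $\varepsilon\tau_l$, so
$$g(a)\le\int_0^1\partial_aF(\mathbf 1_R+t\mathbf 1_a)\,dt=f(a\mid R).$$

For $t\in[\tau_l,\tau_{l-1})$, we have $\mathbf 1_R+\tau_l\mathbf 1_B\le\mathbf 1_{U-a}+t\mathbf 1_a$. This interval has length $\varepsilon\tau_l/(1-\varepsilon)$, so
$$g(a)\ge(1-\varepsilon)\int_{\tau_\Lambda}^1\partial_aF(\mathbf 1_{U-a}+t\mathbf 1_a)\,dt\ge(1-\varepsilon)\big(f(a\mid U-a)-\tau_\Lambda\,\partial_aF(0)\big).$$
It remains to note that $\tau_\Lambda\le\varepsilon/\kappa$. ∎

We use standard properties of the multilinear extension [7]. Its derivatives $\partial_aG(y)=\mathbb Ef(a\mid R-a)$ are non-negative and non-increasing in $y$. It is therefore concave along non-negative directions. By rounding, $G\le\mathrm{OPT}$ on $P$. Consequently, every $y\ge\sigma\mathbf 1$ satisfies
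$$\sigma\|\nabla G(y)\|_1\le\langle\sigma\mathbf 1,\nabla G(\sigma\mathbf 1)\rangle\le G(\sigma\mathbf 1)\le\mathrm{OPT}. \tag{13}$$

From now on, $O$ is an optimal set and $w$ is given by (2).

**Lemma 4 (Measurements).** Condition on the earlier rounds and on $z_t$, and put $y=y_t(z_t)$. Both kinds of measurement satisfy
$$\mathbb E\,\hat g_t\le\nabla G(y)\quad\text{coordinatewise}, \tag{14}$$
$$\mathbb E\,C_t\ge(1-5\varepsilon)\mathrm{OPT}-G(y)-\varepsilon\langle\pi_t,\nabla G(y)\rangle. \tag{15}$$

*Proof.* For any set $U$, put $d_o(U)=f\big(o\mid(U-o)\cup O_{<o}\big)$. Submodularity and monotonicity give
$$0\le d_o(U)\le\min\{f(o\mid U-o),\,w_o\},\qquad\sum_{o\in O}d_o(U)\ge f(U\cup O)-f(U)\ge\mathrm{OPT}-f(U). \tag{16}$$

*Measurement by values.* Here $p_t\equiv1$, and (14) is an equality. By (16) with $U=R$, we have $C_t\ge(1-2\varepsilon)\mathrm{OPT}-f(R)$. This implies (15).

*Measurement by gradients.* The event $a\in B$ has probability $p_t(a)$ and is independent of the placement of the other elements. Lemma 3 therefore gives
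$$\mathbb E\hat g_t(a)=\mathbb E[g_t(a)\mid a\in B]\le\mathbb Ef(a\mid R-a)=\partial_aG(y),$$
which is (14).

Let $U=R\cup B$. When $o\in B$, Lemma 3 and (16) give $\min\{g_t(o),w_o\}\ge(1-\varepsilon)d_o(U)-\xi_o$. Hence
$$C_t\ge\sum_{o\in O}\frac{\mathbf 1[o\in B]}{p_t(o)}\big(d_o(U)-3\varepsilon w_o-\xi_o\big).$$
The variable $d_o(U)$ is independent of the placement of $o$. The set $U$ has independent marginals $y+p_t$, and $\sum_o\xi_o\le\varepsilon\,\mathrm{OPT}$ by (1). Taking expectations and using (16),
$$\mathbb EC_t\ge(1-4\varepsilon)\mathrm{OPT}-G(y+p_t).$$
Since $p_t=\varepsilon(\sigma\mathbf 1+\pi_t)$, concavity and (13) give
$$G(y+p_t)\le G(y)+\langle p_t,\nabla G(y)\rangle\le G(y)+\varepsilon\,\mathrm{OPT}+\varepsilon\langle\pi_t,\nabla G(y)\rangle .$$
This proves (15). ∎

**The approximation ratio.** Take expectations in Lemma 2 and divide by $T$. By (13), (14) and the choice of $H$, the second term on the right is at most $\varepsilon\,\mathrm{OPT}$. By (2) and the choice of $T$, so is the third. Applying Lemma 4 to the remaining terms yields
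$$(1-7\varepsilon)\mathrm{OPT}\le\frac1T\sum_t\mathbb E\Big[G(y_t(z_t))+(e^\varepsilon+\varepsilon)\big\langle\pi_t,\nabla G(y_t(z_t))\big\rangle\Big]. \tag{17}$$

Put $\psi_t(z)=G(y_t(z))$, so that $\psi_t'(z)=(1-3\varepsilon)\langle\pi_t,\nabla G(y_t(z))\rangle$. Both $\psi_t$ and $\psi'_t$ are non-negative, and $e^\varepsilon+\varepsilon\le1+3\varepsilon$. The bracket in (17) is therefore at most
$$\frac{1+3\varepsilon}{1-3\varepsilon}\big(\psi_t(z_t)+\psi_t'(z_t)\big).$$

The function $\psi_t$ is determined before $z_t$ is drawn, and
$$\int_0^1\frac{e^z}{e-1}\big(\psi_t(z)+\psi_t'(z)\big)\,dz=\frac{e\,\psi_t(1)-\psi_t(0)}{e-1}\le\frac{\psi_t(1)}{1-1/e}.$$
Rounding loses nothing in expectation. So the output $S$ of Algorithm 2 satisfies
$$\mathbb Ef(S)\ge\frac1T\sum_t\mathbb E\psi_t(1)\ge\Big(1-\frac1e\Big)(1-7\varepsilon)\frac{1-3\varepsilon}{1+3\varepsilon}\,\mathrm{OPT}\ge\Big(1-\frac1e-9\varepsilon\Big)\mathrm{OPT}.$$

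**The cost in Theorem 2.** Since $\sigma\ge1/H$, we have $\sigma+\lfloor i/2\rfloor/H\ge\frac12(\sigma+i/H)$. Bounding the sum below by its first term plus an integral,
$$\theta_H\le\frac2{\varepsilon^2}\sum_{i\ge1}\frac1{i(\sigma+i/H)}\le\frac{2\big(1+\ln(1+\sigma H)\big)}{\varepsilon^2\sigma}.$$
Now $1+\sigma H\le3/\varepsilon^2$ and $\sigma=\varepsilon/\chi$. Hence $T=O(\chi\varepsilon^{-4}\log(1/\varepsilon))$. Each round makes $\Lambda=O(\varepsilon^{-1}\log(\kappa/\varepsilon))$ passes, which gives the stated bound.

**The cost in Theorem 3.** With $\rho\equiv1$, we have $\theta_H\le(1+\ln H)/\varepsilon$, where $H=\lceil2\chi/\varepsilon^3\rceil$. Hence $T=O(\varepsilon^{-2}\log(\chi/\varepsilon))$. Each round makes $|E|+1$ parallel queries.

In both cases, a round credits $O(|E|\log(H/\varepsilon))$ accounts, each with $H$ tickets. Since $\chi\le|E|$, only polynomially many tickets ever have positive weight. All selections and the final rounding therefore take polynomial time. ∎

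### A.3 Proof of Proposition 1

Constants and linear functions with non-negative coefficients satisfy Definition 1. So do non-negative combinations of functions that satisfy it.

Suppose that $h$ satisfies it and that $\phi:\mathbb R\to\mathbb R$ is non-decreasing and concave. For $x\le y$, let $\delta_x\ge\delta_y\ge0$ be the increments of $h$ at $x$ and at $y$ under the step $t\mathbf 1_a$. Since $h(x)\le h(y)$,
$$\phi(h(x)+\delta_x)-\phi(h(x))\ \ge\ \phi(h(x)+\delta_y)-\phi(h(x))\ \ge\ \phi(h(y)+\delta_y)-\phi(h(y)).$$
Thus $\phi\circ h$ satisfies Definition 1.

Each coordinate of $Mv_i(x)+b$ is affine in $x$ with non-negative coefficients. By induction on $i$, every hidden unit satisfies Definition 1, and hence so does $F$. A concave function on $\mathbb R$ is Lipschitz on bounded intervals, so $F$ is Lipschitz and $\nabla F(0)$ is finite. ∎
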